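# Sharp Protection Thresholds in Dual-Private Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithms DSG-RMS and EDSG-RMS hide local gradients behind random matrix-step-sizes, and hide estimates behind a protection vector of strength $\tau$. Their existing guarantees require both $\tau$ and the step-size to shrink with the spectral gap $p$. We determine how much protection they actually tolerate. For positive semidefinite combination matrices, DSG-RMS converges for all $|\tau|<1$ and EDSG-RMS for all $|\tau|<\sqrt p$. At a fixed relative distance from these thresholds, the step-size need not depend on the network. Over the class of Lipschitz protection maps, both thresholds are exact on every network. For the original norm-based map, EDSG-RMS tolerates every $|\tau|<1$, but for $|\tau|\gg\sqrt p$ its largest safe step-size has order $p^{3/2}/|\tau|$. Computing the protection vector from a running average removes this restriction without extra communication.

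## 1 Introduction

Agents in a decentralized network learn a common model by exchanging intermediate estimates. These messages can expose both the local gradients and the model. The paper *Dual Privacy Protection in Decentralized Learning*, cited as DPP, counters both risks by multiplying each gradient by a private random matrix and adding a state-dependent vector to each message. Applied to decentralized stochastic gradient descent and to exact diffusion, this gives DSG-RMS and EDSG-RMS.

The main results of DPP, its Theorems 1 and 2, prove convergence for convex and strongly convex risks. However, the protection they allow vanishes on sparse networks. On a ring of $K$ agents, the added vector may have only $O(K^{-2})$ times the length of the estimate it should hide. The value $\tau=0.8$, used in one of the experiments of DPP, is not covered on any network.

In this paper, we identify which of these restrictions are real. Our contributions are as follows:

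- We find the exact protection thresholds of both algorithms over Lipschitz protection maps (Theorems 1, 2 and 5). The spectral gap and the condition number leave the step-size conditions. The network term caused by random step-sizes and heterogeneous data improves by a factor of the gap.

- For EDSG-RMS with the norm-based map, we prove that the stability boundary is $|\tau|\asymp\max\{\sqrt p,\ p^{3/2}/(\alpha\delta)\}$ while $|\tau|$ stays away from one (Theorems 2, 3 and 5). Here $\alpha$ is the mean step-size and $\delta$ is the smoothness constant.

- We propose an averaged variant that admits every $|\tau|<1$, with a step-size range and a noise coefficient independent of $\tau$ (Theorem 4).

## 2 Related Works

Random step-sizes were used for gradient privacy by Wang & Poor (2022), and were combined with masked messages by Han et al. (2025). DPP is the closest work, and the only analysis of its two algorithms that we know. Nonlinear messages also appear in Kao & Subramanian (2023) and Doostmohammadian et al. (2024), who give sufficient conditions for other recursions.

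Much more is known without protection. Exact diffusion is due to Yuan et al. (2019). Li et al. (2019) proved network-independent step-sizes for the closely related NIDS, and Yuan et al. (2023) refined the stochastic analysis. For decentralized SGD, Vogels et al. (2023) obtained large step-sizes through an effective number of neighbors. Takezawa et al. (2026) replaced the gap in the noise term by an average over all eigenvalues, and Alghunaim et al. (2026) gave such bounds for gradient tracking. None of these results allows a protection vector, and we claim no novelty for these effects at $\tau=0$.

We borrow three ideas. Measuring errors after neighborhood averaging comes from Vogels et al. (2023). Weighting the dual variable by the inverse Laplacian follows Li et al. (2019). Adding the integral of a nonlinearity to the energy is the Lur'e–Popov method (Khalil, 2002, Chapter 7).

## 3 Background and Motivation

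A network of $K\ge2$ agents seeks a minimizer $w^*$ of

$$J(w)=\frac1K\sum_{k=1}^KJ_k(w),\qquad w\in\mathbb R^L.\tag{1}$$

The combination matrix $A=[a_{\ell k}]$ has eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_K>-1$. Put $p=1-\lambda_2$ and $p_\circ=1-\max_{i\ge2}|\lambda_i|$.

### 3.1 DSG-RMS and EDSG-RMS Algorithms

The protection vector is $c_k(n)=\tau m(w_k(n))$, where $m:\mathbb R^L\to\mathbb R^L$ is a common 1-Lipschitz map. The theorems of DPP concern the *norm map*

$$m(w)=\|w\|e,\qquad e=\mathbb 1_L/\sqrt L .$$

Both algorithms first compute

$$\psi_k(n)=w_k(n-1)-\gamma M_k(n)\widehat{\nabla J}_k(w_k(n-1)).\tag{2}$$

DSG-RMS then sets

$$w_k(n)=\sum_\ell a_{\ell k}\big(\psi_\ell(n)+c_\ell(n-1)\big)-c_k(n-1).\tag{3}$$

EDSG-RMS starts from $\psi_k(0)=w_k(0)$ and arbitrary $c_k(-1)$, and sets

$$\begin{aligned}\phi_k(n)&=\psi_k(n)+w_k(n-1)-\psi_k(n-1),\\ w_k(n)&=\sum_\ell a_{\ell k}\big(\phi_\ell(n)+c_\ell(n-2)\big)-c_k(n-2).\end{aligned}\tag{4}$$

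The matrices $M_k(n)$ have mean $\mu I$ and variance parameter $\sigma_\mu^2$. We write $\alpha=\gamma\mu$ and $r=\sigma_\mu^2/\mu^2$, and we condition on all initial values.

### 3.2 Discussion of the Existing Guarantees

For DSG-RMS and EDSG-RMS, respectively, DPP requires

$$|\tau|<\frac{p_\circ}{\sqrt8(1-\lambda_K)},\qquad |\tau|\le p\sqrt{\frac{\lambda_K}{32(1-\lambda_K)}}.\tag{5}$$

It also requires $\alpha\delta=O(p_\circ)$. For $\nu$-strongly convex risks, the respective conditions imply

$$\alpha\delta\le\frac{p_\circ}{64(1+r)}\Big(\frac\nu\delta\Big)^{3/2},\qquad \alpha\delta\le\frac{p}{64(1+r)}\,\frac\nu\delta .\tag{6}$$

These conditions compare the largest effect of the protection vector with the slowest mixing rate. Our starting point is that all agents use the same map, so $\|c_k-c_\ell\|\le|\tau|\|w_k-w_\ell\|$ for every pair of agents. Protection and mixing can therefore be compared pair by pair.

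## 4 Proposed Method and Analysis

This section introduces the averaged variant and then analyzes all three algorithms.

### 4.1 Proposed Algorithm

*Averaged EDSG-RMS* runs (2) and (4) with

$$\hat w_k(n)=(1-\beta)\hat w_k(n-1)+\beta w_k(n),\qquad c_k(n)=\tau m(\hat w_k(n)),\tag{7}$$

where $\hat w_k(0)=w_k(0)$. It stores one more vector and still uses one communication round per iteration. At the solution, its protection vector is $\tau m(w^*)$, as before.

### 4.2 Convergence Analysis

**Assumption 1** (*Network*) $A$ is nonnegative, symmetric and doubly stochastic, with $\lambda_2<1$ and $\lambda_K>-1$. For both versions of EDSG-RMS, $A\succeq0$.

**Assumption 2** (*Gradient noise*) Given the past, the gradient errors are independent across agents, with zero mean and second moments at most $\sigma_{s,k}^2$.

**Assumption 3** (*Random matrix-step-sizes*) The $M_k(n)$ are independent of each other, of the past and of the current samples. They satisfy $\mathbb EM_k(n)=\mu I$ with $\mu>0$, and $\mathbb E(M_k(n)-\mu I)^{\mathsf T}(M_k(n)-\mu I)\preceq\sigma_\mu^2I$.

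**Assumption 4** (*Risks*) Each $J_k$ is $\delta$-smooth and $\nu$-strongly convex, with $\nu\ge0$, and $J$ has a minimizer $w^*$.

These assumptions include the setting of DPP.

Matrices of size $K\times K$ act blockwise on stacked vectors, and $\|X\|_P^2=\langle X,PX\rangle$. A tilde removes the network average from every block. Let $\bar w_n$ be the average estimate, let $B=I-A$ have pseudoinverse $B^\dagger$, and put

$$X_n=\mathrm{col}\{w_k(n)-w^*\},\qquad C_n=\mathrm{col}\{c_k(n)\},\qquad G^*=\mathrm{col}\{\nabla J_k(w^*)\},$$

$$S_k^2=2r\|\nabla J_k(w^*)\|^2+(1+r)\sigma_{s,k}^2,\qquad S^2=\frac1K\sum_kS_k^2,\qquad \tau_D=\min\Big\{1,\frac{1+\lambda_K}{1-\lambda_K}\Big\}.$$

Note that $\tau_D=1$ when $A\succeq0$. For a margin $\epsilon\in(0,1]$, specified in each theorem, define

$$\eta=\frac{32\alpha\delta}{\epsilon},\qquad d(\lambda)=\frac{\eta(1-\lambda)}{1-(1-\eta)\lambda},\qquad q(\lambda)=\frac{d(\lambda)}{1-|\lambda|},\qquad q(1)=1 .$$

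Let $Q=q(A)$ and $\pi_k=(QA^2)_{kk}$. Our step-size condition is

$$\alpha\delta\le\frac{\epsilon\tau_D}{32},\qquad \alpha\delta\,r\max_k\pi_k\le\frac1{12}.\tag{8}$$

The first inequality implies $\pi_k\le1$. Finally, $G_i^*\in\mathbb R^L$ denotes the coefficient of $G^*$ along the $i$-th orthonormal eigenvector of $A$.

**Theorem 1** (**Convergence of DSG-RMS**) Let Assumptions 1–4 hold, let $|\tau|<\tau_D$, and let (8) hold with $\epsilon=1-\tau^2/\tau_D^2$. Put $V_0=\|X_0\|_Q^2$, $\rho=\alpha\nu$ and

$$\Omega=\frac1K\sum_k\pi_kS_k^2+\frac{18}{\epsilon}\mathcal H,\qquad \mathcal H=\frac1K\sum_{i\ge2}\frac{q(\lambda_i)\lambda_i^2}{1-|\lambda_i|}\|G_i^*\|^2 .$$

- For convex risks,

$$\frac1N\sum_{n=0}^{N-1}\big(\mathbb EJ(\bar w_n)-J(w^*)\big)\le\Big(1+\frac\eta p\Big)\Big(\frac{V_0}{\alpha KN}+\alpha\Omega\Big).\tag{9}$$

- For $\nu>0$,

$$\mathbb E\|\bar w_n-w^*\|^2\le(1-\rho)^n\frac{V_0}K+\frac{\alpha^2\Omega}{\rho},\qquad \frac1{NK}\sum_{n=0}^{N-1}\mathbb E\|X_n\|^2\le\frac{V_0}{\alpha\nu KN}+\frac{\alpha\Omega}\nu.\tag{10}$$

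**Theorem 2** (**Convergence of EDSG-RMS**) Let Assumptions 1–4 hold, let $|\tau|<\sqrt p$, and let (8) hold with $\epsilon=1-\tau^2/p$. Put $Z_0=\alpha AG^*+BC_{-1}$. Then (9) and (10) hold with

$$V_0=\|X_0\|_Q^2+\tfrac54\|Z_0\|_{QB^\dagger}^2,\qquad \Omega=\frac9{4K}\sum_k\pi_kS_k^2,\qquad \rho=\min\Big\{\alpha\nu,\frac{\epsilon p}5\Big\}.$$

*Proofs:* See Appendices A and B.

**Remark 1** (***Step-size and speed***) Each range in (5) gives $\epsilon\ge7/8$. If $A\succeq0$ and $\epsilon\ge1/2$, then (8) holds whenever $\alpha\delta\le1/(64(1+r))$. This is (6) without the gap and the condition number. EDSG-RMS can thus forget its initial error on the time scale $O((1+r)\delta/\nu+1/p)$. The bound of DPP needs at least order $(1+r)(\delta/\nu)^2/p$.

**Remark 2** (***Steady-state error***) Let $\epsilon\ge1/2$ and $\zeta^2=\|G^*\|^2/K$. Since $q(\lambda)\le2\eta/(1-|\lambda|)$,

$$\alpha\Omega=O\Big(\frac{\alpha S^2}K+\alpha^2\delta(1-p_\circ)^2\Big(\frac{S^2}{p_\circ}+\frac{\zeta^2}{p_\circ^2}\Big)\Big).$$

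The last term is absent for EDSG-RMS. Hence the contribution $r\zeta^2/p_\circ^2$ in both theorems of DPP drops to $r\zeta^2/p_\circ$, and no steady-state term increases in order. For equal $S_k$, the factor $(1-p_\circ)^2/p_\circ$ improves further to $\frac1K\sum_{i\ge2}\lambda_i^2/(1-|\lambda_i|)$. Protection therefore preserves the full-spectrum noise dependence that Takezawa et al. (2026) proved for unprotected SGD.

For the norm map, a smaller step-size permits protection beyond $\sqrt p$.

**Theorem 3** (**EDSG-RMS under strong protection**) For each $\bar\tau\in(0,1)$ there are $\kappa_0,\kappa_1>0$, depending only on $\bar\tau$, with the following property. Let Assumptions 1–4 hold, let $m$ be the norm map, and suppose that

$$|\tau|\le\bar\tau,\qquad \alpha\delta\sqrt{1+r}\le\frac{\kappa_0\,p^{3/2}}{\sqrt{p+\tau^2}},\qquad \alpha\delta\Big(1+\frac{2r}K\Big)\le\frac12.\tag{11}$$

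Put $\Lambda=1+\tau^2/p$, $I_0=\|\tilde X_0\|^2+\alpha^2\|G^*\|^2/p+\|\tilde C_{-1}\|^2$, and

$$V_0=K\|\bar w_0-w^*\|^2+\frac{\kappa_1\alpha\delta\Lambda I_0}p,\qquad \Omega=S^2\Big(\frac1K+\frac{\kappa_1\alpha\delta\Lambda}{p^2}\Big).$$

- For convex risks, the left side of (9) is at most $4\big(V_0/(\alpha KN)+\alpha\Omega\big)$.
- For $\nu>0$, $\ \mathbb E\|\bar w_n-w^*\|^2\le(1-\alpha\nu/2)^nV_0/K+2\alpha\Omega/\nu$.

**Theorem 4** (**Convergence of averaged EDSG-RMS**) Let Assumptions 1–4 hold, let $\theta=1-|\tau|>0$ and $0<\beta\le\theta p/10$, and let (8) hold with $\epsilon=1$. Then, for every 1-Lipschitz $m$, (9) and (10) hold with $Z_0$ and $\Omega$ as in Theorem 2, $\rho=\min\{\alpha\nu,\theta\beta/4\}$, and

$$V_0=\|X_0\|_Q^2+\tfrac54\|Z_0\|^2_{QB^\dagger}+\frac{4q(\lambda_2)}{\theta\beta}\|\tilde X_0-\beta B^\dagger Z_0\|^2 .$$

*Proofs:* See Appendices C and D.

## 5 Verification of Sharpness

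### 5.1 Instability Beyond the Thresholds

Consider risks $J_k(w)=\frac12(w-w^*)^{\mathsf T}H_k(w-w^*)$ with $0\prec H_k\preceq\delta I$, exact gradients and $C_{-1}=0$. We call an algorithm *unstable* if, for some such problem,

$$\sup_{n\ge0,\ X_0\ne0}\ \frac{\mathbb E\|\bar w_n-w^*\|^2}{\|X_0\|^2}=\infty .\tag{12}$$

This means unbounded amplification of the initial error; it does not assert that a single trajectory diverges. On these problems, $\Omega=0$ and $V_0=O(\|X_0\|^2)$. Thus (12) rules out every bound of the kind proved above.

**Theorem 5** (**Necessity**) Fix any network and random matrices satisfying Assumptions 1 and 3, and any $\gamma>0$.

- (a) With the norm map, DSG-RMS is unstable if $|\tau|>\tau_D$, and EDSG-RMS is unstable if $|\tau|>1$.
- (b) If $L\ge2$ and $|\tau|>\sqrt p$, then EDSG-RMS is unstable for some linear 1-Lipschitz map $m$.
- (c) If $L\ge2$, $36\sqrt p\le|\tau|\le1$ and $\alpha\delta|\tau|\ge110p^{3/2}$, then EDSG-RMS is unstable with the norm map.

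*Proof:* See Appendix E.

**Remark 3** (***Stability boundary for the norm map***) Let $L\ge2$, $|\tau|\le\bar\tau<1$ and $\alpha\delta\le1/(64(1+r))$. Put

$$\tau_E=\max\{\sqrt p,\ p^{3/2}/(\alpha\delta)\}.$$

EDSG-RMS is unstable if $|\tau|\ge110\tau_E$. It satisfies our convergence bounds if $|\tau|\le\kappa\tau_E$, where $\kappa>0$ depends only on $\bar\tau$ and $r$. To see this, use Theorem 2 when $\tau^2\le p/2$ and Theorem 3 otherwise.

### 5.2 Application: Ring Network

Take $K=200$, self-weights $3/4$ and neighbor weights $1/8$. Then $\lambda_K=1/2$ and $p=\frac12\sin^2(\pi/200)\approx1.23\times10^{-4}$. Evaluating the formulas gives the following limits on $|\tau|$.

| Algorithm | DPP | This paper |
|---|---|---|
| DSG-RMS | $8.7\times10^{-5}$ | $1$ |
| EDSG-RMS | $2.2\times10^{-5}$ | $0.011$ under (8); $1$ under (11) |
| Averaged EDSG-RMS | not considered | $1$ |

At $\tau=0.8$ and $L\ge2$, EDSG-RMS with the norm map is unstable once $\alpha\delta\ge1.9\times10^{-4}$. The averaged variant admits $\alpha\delta=1/(32(1+r))$.

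## 6 Conclusion

The spectral gap does not limit the protection strength of DSG-RMS. It does limit EDSG-RMS, through the threshold $\sqrt p$ and, for the norm map, the step-size scale $p^{3/2}/|\tau|$. A running average removes both limits. Our results concern convergence and add no new privacy guarantee. We do not treat equality at the thresholds, and we do not claim that the second-order noise term of Theorem 3 is optimal.

## A. Proof of Theorem 1

### A.1 Transformed Updates and Basic Inequalities

In one-step estimates, unindexed variables refer to time $n-1$, and $\mathbb E'$ denotes expectation given the past. Put

$$g_n=\mathrm{col}\{\nabla J_k(w_k(n))\}-G^*,\qquad \Gamma_n=\langle X_n,g_n\rangle .$$

Write the stacked step in (2) as $\alpha(g+G^*+\xi_n)$. The blocks of $\xi_n$ are conditionally independent and centered, with

$$\mathbb E'\|\xi_{n,k}\|^2\le r\|\nabla J_k(w_k)\|^2+(1+r)\sigma_{s,k}^2\le2r\|g_k\|^2+S_k^2,\tag{S1}$$

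where $g_k$ is the $k$-th block of $g$.

**Convexity.** A convex $\delta$-smooth function satisfies

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2\delta}\|\nabla f(x)-\nabla f(y)\|^2$$

(Nesterov, 2004, Theorem 2.1.5). Apply this to $f(X)=\sum_k(J_k(w_k)-J_k(w^*))-\langle G^*,X\rangle$, whose gradient is $g$. It gives $\|g\|^2/(2\delta)\le f(X)\le\Gamma-\|g\|^2/(2\delta)$.

The blocks of $G^*$ sum to zero, so $K(J(\bar w)-J(w^*))=f(X-\tilde X)$. By smoothness, this is at most $f(X)+\|g\|\|\tilde X\|+\frac\delta2\|\tilde X\|^2$. Together with strong convexity, we get

$$\|g\|^2\le\delta\Gamma,\qquad \Gamma\ge\nu\|X\|^2,\qquad K(J(\bar w)-J(w^*))\le\Gamma+\delta\|\tilde X\|^2.\tag{S2}$$

Consequently, for any stacked vector $Y$, and using (8) for the second inequality,

$$2\alpha|\langle Y,g\rangle|\le\tfrac\alpha2\Gamma+2\alpha\delta\|Y\|^2,\qquad \alpha^2\mathbb E'\|\xi_n\|_{QA^2}^2\le\tfrac\alpha6\Gamma+\alpha^2\sum_k\pi_kS_k^2.\tag{S3}$$

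**The weights.** By (8), $\eta\le\tau_D\le1$. For an eigenvalue $\lambda<1$, put $b=1-\lambda$. The definitions give:

- $b\tau_D\le1-|\lambda|$ and $1/d=1/b+(1-\eta)/\eta$. In particular, $d$ decreases with $\lambda$.
- For $\lambda\ge0$, $q=\eta/(1-(1-\eta)\lambda)\le1$ increases with $\lambda$, and $d=qb=\eta(1-q\lambda)$.
- For $\lambda<0$, $\eta\le d\le2\eta$ and $q\le\eta/\tau_D\le1$.

Let $D=d(A)$. Then $D=\eta(I-P)$, where $P=\eta\sum_{j\ge0}(1-\eta)^jA^{j+1}$ is nonnegative, symmetric and stochastic. Hence

$$\|X\|_D^2=\frac\eta2\sum_{k,\ell}P_{k\ell}\|w_k-w_\ell\|^2,\qquad \|\tilde X\|^2=\frac1{2K}\sum_{k,\ell}\|w_k-w_\ell\|^2 .$$

The same formulas apply to $C$. For $c_k=\tau m(w_k)$, they yield

$$\|C\|_D\le|\tau|\|X\|_D,\qquad \|\tilde C\|\le|\tau|\|\tilde X\|.\tag{S4}$$

**Lemma 1.** Suppose that $\mathcal V_n\ge\|X_n\|_Q^2$, $\mathcal V_0\le V_0$, and

$$\mathbb E'\mathcal V_n\le\mathcal V-\alpha\Gamma-\tfrac\epsilon4\|X\|_D^2-\Theta+\alpha^2K\Omega,\tag{S5}$$

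where $\Theta\ge\rho(\mathcal V-\|X\|_Q^2)$ and $0\le\rho\le\alpha\nu$. Then (9) holds, and (10) holds if $\rho>0$.

*Proof.* Since $Q\preceq I$, (S2) gives $\alpha\Gamma+\Theta\ge\rho\mathcal V$. Iterating (S5) and using $\|X\|_Q^2\ge K\|\bar w-w^*\|^2$ proves the first part of (10). Summing (S5) gives

$$\sum_{n<N}\mathbb E\big(\alpha\Gamma_n+\tfrac\epsilon4\|X_n\|_D^2\big)\le V_0+N\alpha^2K\Omega .$$

By (S2), this proves the second part of (10). It also proves (9), because $\alpha\delta\|\tilde X\|^2\le\frac{\epsilon\eta}{32}(\frac1p+\frac1\eta)\|X\|_D^2$. ∎

### A.2 Proof of Theorem 1

Update (3) reads $X_n=\check X-\alpha A(g+G^*+\xi_n)$, where $\check X=AX-BC$. Therefore

$$\mathbb E'\|X_n\|_Q^2=\|\check X\|_Q^2-2\alpha\langle QA\check X,g+G^*\rangle+\alpha^2\|g+G^*\|_{QA^2}^2+\alpha^2\mathbb E'\|\xi_n\|^2_{QA^2}.$$

We estimate the terms in an eigenbasis of $A$.

*Mixing and protection.* For $\lambda<1$, convexity gives $(\lambda x-bc)^2\le|\lambda|x^2+b^2c^2/(1-|\lambda|)$. Multiply by $q$, sum, and use (S4):

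$$\|\check X\|_Q^2\le\|X\|_Q^2-\|X\|_D^2+\tau_D^{-2}\|C\|_D^2\le\|X\|_Q^2-\epsilon\|X\|_D^2.$$

*Gradient.* We have $X-QA\check X=(I-QA^2)X+QABC$. Here $(1-q\lambda^2)^2\le2d/\eta$. Indeed, $1-q\lambda^2\in[0,1]$; it equals $d/\eta+\lambda d$ when $\lambda\ge0$, and $d\ge\eta$ when $\lambda<0$. Also $(q\lambda b)^2\le d^2/\tau_D^2\le2\eta d/\tau_D^2$. With (S4), these bounds give $\|X-QA\check X\|^2\le8\|X\|_D^2/\eta$. By (S3),

$$-2\alpha\langle QA\check X,g\rangle\le-\tfrac32\alpha\Gamma+\tfrac\epsilon2\|X\|_D^2 .$$

*Heterogeneity.* Since $b\le1/\tau_D$, (S4) gives $\|\check X\|_D\le2\|X\|_D$. Since $G_1^*=0$, Cauchy–Schwarz gives

$$2\alpha|\langle QA\check X,G^*\rangle|\le4\alpha\|X\|_D\sqrt{K\mathcal H}\le\tfrac\epsilon4\|X\|_D^2+\tfrac{16}\epsilon\alpha^2K\mathcal H .$$

*Quadratic terms.* We have $\alpha^2\|g+G^*\|_{QA^2}^2\le\frac\alpha{16}\Gamma+2\alpha^2K\mathcal H$, and (S3) bounds the noise.

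Since $-\frac32+\frac1{16}+\frac16<-1$, these estimates add up to (S5) with $\mathcal V=\|X\|_Q^2$ and $\Theta=0$. Lemma 1 completes the proof. ∎

## B. Proof of Theorem 2

### B.1 Transformed Updates of EDSG-RMS

Put $F_n=\alpha(g_{n-1}+\xi_n)$ and $U_n=X_{n-1}-F_n$. By (4), $X_1=AU_1-Z_0$, and $X_n=A(U_n-U_{n-1}+X_{n-1})-BC_{n-2}$ for $n\ge2$. Equivalently,

$$X_n=AU_n-Z_{n-1},\qquad Z_n=Z_{n-1}+B(X_n+C_{n-1}),\qquad n\ge1.\tag{S6}$$

Every $Z_n$ has zero network average. These formulas also hold for the averaged variant.

### B.2 Proof of Theorem 2

Fix $\lambda\in[0,1)$. For scalars $u,z,c$, put

$$x^+=\lambda u-z,\qquad z^+=z+b(x^++c),\qquad y=bu+z-c .$$

Then $z^+=\lambda y+c$, and expansion gives the identity

$$(x^+)^2+\frac{(z^+)^2}b=\lambda u^2+\frac{z^2}b+c^2-\lambda y^2 .$$

Since $(z^+)^2\le2\lambda y^2+2c^2$, it follows that

$$(x^+)^2+\Big(\frac1b+\frac\epsilon4\Big)(z^+)^2\le\lambda u^2+\frac{z^2}b+\Big(1+\frac\epsilon2\Big)c^2.\tag{S7}$$

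Let $\mathcal V=\|X\|_Q^2+\|Z\|_{QB^\dagger}^2+\frac\epsilon4\|Z\|_Q^2$ and $q_2=q(\lambda_2)$. Apply (S7), multiplied by $q$, to the conditional means in (S6). In the consensus direction, simply $x^+=u$. The noise enters $(X_n,Z_n)$ as $-\alpha(A\xi_n,BA\xi_n)$, so its weight is $QA^2(I+B+\frac\epsilon4B^2)\preceq\frac94QA^2$. Thus

$$\mathbb E'\mathcal V_n\le\|X-\alpha g\|_{QA}^2+\|Z\|_{QB^\dagger}^2+(1+\tfrac\epsilon2)q_2\|\tilde C\|^2+\tfrac94\alpha^2\mathbb E'\|\xi_n\|_{QA^2}^2 .$$

Now $QA=Q-D$ and $0\preceq I-QA=D/\eta\preceq I$. So (S3), with $Y=(I-QA)X$, gives

$$\|X-\alpha g\|_{QA}^2\le\|X\|_Q^2-(1-\tfrac\epsilon{16})\|X\|_D^2-(\tfrac32-\tfrac1{32})\alpha\Gamma .$$

The noise adds at most $\frac38\alpha\Gamma+\alpha^2K\Omega$. Hence, for either version of the algorithm,

$$\mathbb E'\mathcal V_n\le\mathcal V-\alpha\Gamma-(1-\tfrac\epsilon{16})\|X\|_D^2-\tfrac\epsilon4\|Z\|_Q^2+(1+\tfrac\epsilon2)q_2\|\tilde C\|^2+\alpha^2K\Omega.\tag{S8}$$

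For the original version, (S4) and $d(\lambda_2)=pq_2$ give

$$q_2\|\tilde C\|^2\le\frac{\tau^2}p\|X\|_D^2=(1-\epsilon)\|X\|_D^2 .$$

Therefore (S5) holds with $\Theta=\frac\epsilon4\|Z\|_Q^2$. Finally, $\mathcal V-\|X\|_Q^2\le\frac5{4p}\|Z\|_Q^2$ and $\mathcal V_0\le V_0$, so Lemma 1 applies. ∎

## C. Proof of Theorem 3

In this appendix, $\theta=1-\bar\tau$, and $\lesssim$ hides factors depending only on $\bar\tau$.

### C.1 Transformed Updates and a Disagreement Bound

Put $Y_0=\alpha G^*$ and $Y_n=U_n-X_n=BU_n+Z_{n-1}$. By (S6), $AY_n=Z_{n-1}+BX_n$ for $n\ge1$, and $Z_n=AY_n+BC_{n-1}$ for $n\ge0$. Let $R=AB^\dagger$, so that $0\preceq R\preceq I/p$.

Fix a unit vector in $\mathbb R^L$. The coordinates $x_n,y_n,f_n,c_n\in\mathbb R^K$ of $\tilde X_n,Y_n,\tilde F_n,C_n$ along it satisfy

$$x_n=x_{n-1}-f_n-y_n,\qquad R(y_n-y_{n-1})=x_n+\tilde c_{n-2},\qquad n\ge1.\tag{S9}$$

Here $x_n,y_n,f_n\perp\mathbb 1$. Set $F_0=0$. For fixed $N$ and $1-\theta^3p/768\le\varpi\le1$, write $[z]=\sum_{n=0}^N\varpi^{N-n}\|z_n\|^2$.

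**Lemma 2.** Suppose that, for $n\ge0$, $c_n=\varphi_n(x_n)+h_n$ up to a multiple of $\mathbb 1$. Here $\varphi_n:\mathbb R\to\mathbb R$ acts entrywise, is $\bar\tau$-Lipschitz and vanishes at zero. Let $\omega_n=\sqrt K\sup|\varphi_n-\varphi_{n-1}|$ and $\omega_0=0$. Then, on every sample path,

$$[x]\lesssim\frac{\varpi^N}p\Big(\|x_0\|^2+\frac{\|y_0\|^2}p+\|\tilde c_{-1}\|^2\Big)+\frac{[f]+[\omega]}{p^2}+\frac{[h]}p .$$

*Proof.* Set $x_{-1}=x_0+y_0$, $\varphi_{-1}=\varphi_0$ and $h_{-1}=\tilde c_{-1}-\varphi_0(x_{-1})$. Define

$$\Phi_n(x)=\sum_k\int_0^{x_k}\varphi_n(s)\,ds,\qquad \Psi_n=\tfrac12\|x_n\|^2+\Phi_n(x_n).$$

Then $\frac\theta2\|x_n\|^2\le\Psi_n\le\|x_n\|^2$. For $n\ge1$, abbreviate

$$\Delta=x_{n-2}-x_n,\qquad h=\|h_{n-2}\|,\qquad u=\|f_n\|+\|f_{n-1}\|+\omega_n+\omega_{n-1}.$$

By (S9), $y_n+y_{n-1}=\Delta-f_n-f_{n-1}$. Also $\|\varphi_{n-2}(x_{n-2})\|\le\bar\tau(\|x_n\|+\|\Delta\|)$.

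*Energy.* The following three relations hold, the second because $\Phi_{n-2}$ is $\bar\tau$-smooth:

$$\begin{aligned}
\langle x_n,\Delta\rangle&=\tfrac12\big(\|x_{n-2}\|^2-\|x_n\|^2-\|\Delta\|^2\big),\\
\langle\varphi_{n-2}(x_{n-2}),\Delta\rangle&\le\Phi_{n-2}(x_{n-2})-\Phi_{n-2}(x_n)+\tfrac{\bar\tau}2\|\Delta\|^2,\\
|\Phi_n(x_n)-\Phi_{n-2}(x_n)|&\le(\omega_n+\omega_{n-1})\|x_n\|.
\end{aligned}$$

Take the inner product of the second equation in (S9) with $y_n+y_{n-1}$. For $E_n=\|y_n\|_R^2+\Psi_n+\Psi_{n-1}$, we obtain

$$E_n-E_{n-1}\le-\tfrac\theta2\|\Delta\|^2+u(2\|x_n\|+\|\Delta\|)+h(\|\Delta\|+u).\tag{S10}$$

*Cross term.* Let $P_n=-\langle Ry_n,x_n\rangle$. By (S9),

$$P_n-P_{n-1}=-\langle x_n+c_{n-2},x_n\rangle+\langle Ry_{n-1},y_n+f_n\rangle .$$

The first term is at most $-\theta\|x_n\|^2+(\|\Delta\|+h)\|x_n\|$. The second is at most $\frac12(\|y_n+y_{n-1}\|_R^2+\|f_n\|_R^2-\|y_n\|_R^2)$. Hence

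$$P_n-P_{n-1}\le-\tfrac\theta2\|x_n\|^2-\tfrac12\|y_n\|_R^2+\frac2{\theta p}\big(\|\Delta\|^2+u^2+h^2\big).\tag{S11}$$

*Combination.* Put $\mathcal E_n=E_n+\frac{\theta^2p}8P_n$ and $a_n=\|x_n\|^2+\|y_n\|_R^2$, with $a_{-1}=\|x_{-1}\|^2$. Since $|P_n|\le a_n/(2\sqrt p)$, we have $0\le\mathcal E_n\le2(a_n+a_{n-1})$. By (S10), (S11) and Young's inequality,

$$\mathcal E_n-\mathcal E_{n-1}+\frac{\theta^3p}{32}a_n\lesssim\frac{u^2}p+h^2 .$$

Multiply by $\varpi^{N-n}$ and sum over $1\le n\le N$. Since $\varpi\ge1/2$, summation by parts gives

$$\sum_{n=1}^N\varpi^{N-n}(\mathcal E_n-\mathcal E_{n-1})\ge-2\varpi^N\mathcal E_0-12(1-\varpi)\sum_{n=0}^N\varpi^{N-n}a_n .$$

The last term is absorbed because $12(1-\varpi)\le\theta^3p/64$. Each of $\mathcal E_0$, $a_0$ and $\|h_{-1}\|^2$ is bounded by a constant times the initial quantity in the statement. Dividing by $p$ proves the lemma. ∎

### C.2 Proof of Theorem 3

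Write $w_k(n)=\bar w_n+x_{n,k}e+v_{n,k}$ with $v_{n,k}\perp e$. In directions orthogonal to $e$, the protection vector vanishes for $n\ge0$. Apply Lemma 2 with $\varphi_n=0$ and $h_n=0$ to an orthonormal basis of these directions, and sum:

$$[v]\lesssim\varpi^NI_0/p+[F]/p^2 .$$

In direction $e$, take $\varphi_n(s)=\tau(\|\bar w_n+se\|-\|\bar w_n\|)$. Then $\|h_n\|\le|\tau|\|v_n\|$ and $\omega_n\le2\sqrt K\|\bar w_n-\bar w_{n-1}\|\le2\|F_n\|$. A further application of Lemma 2 yields

$$[\tilde X]\lesssim\Lambda\big(\varpi^NI_0/p+[F]/p^2\big).\tag{S12}$$

Choose $\varpi=1-\alpha\nu/2$, using $\nu=0$ for the convex bound. This is admissible when $\kappa_0$ is small, since $\alpha\nu\le\kappa_0p$.

Let $\bar X=X-\tilde X$. By (S6), $\bar X_n=\bar X_{n-1}-(F_n-\tilde F_n)$. From (S1), (S2), the first part of (S3) and the last part of (11),

$$\begin{aligned}\mathbb E'\|\bar X_n\|^2&\le\|\bar X\|^2-\tfrac32\alpha\Gamma+2\alpha\delta\|\tilde X\|^2+\alpha^2(1+2r/K)\delta\Gamma+\alpha^2S^2\\&\le\varpi\|\bar X\|^2-\tfrac\alpha2\Gamma+2\alpha\delta\|\tilde X\|^2+\alpha^2S^2 .\end{aligned}$$

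Put $\Sigma=\sum_{n=0}^N\varpi^{N-n}\mathbb E\Gamma_n$ and $t_N=\sum_{n=0}^N\varpi^n$. Summing gives

$$\mathbb E\|\bar X_{N+1}\|^2+\tfrac\alpha2\big(\Sigma+\delta\mathbb E[\tilde X]\big)\le\varpi^{N+1}\|\bar X_0\|^2+\tfrac52\alpha\delta\mathbb E[\tilde X]+\alpha^2S^2t_N .$$

By (S1) and (S2), $\mathbb E[F]\le\alpha^2\big(4(1+r)\delta\Sigma+KS^2t_N\big)$. Insert this and (S12) on the right. The resulting coefficient of $\Sigma$ is $\lesssim\alpha^3\delta^2(1+r)\Lambda/p^2\le\alpha\kappa_0^2$, so it is at most $\alpha/4$ for small $\kappa_0$. For a suitable $\kappa_1$, we conclude that

$$\mathbb E\|\bar X_{N+1}\|^2+\tfrac\alpha4\big(\Sigma+\delta\mathbb E[\tilde X]\big)\le\varpi^{N+1}V_0+\alpha^2K\Omega\,t_N .$$

For $\varpi=1$, (S2) gives the convex bound. For $\nu>0$, use $t_N\le2/(\alpha\nu)$. ∎

## D. Proof of Theorem 4

Let $\hat X_n$ be $\mathrm{col}\{\hat w_k(n)\}$ with its network average removed. As in (S4), $\|\tilde C_n\|\le|\tau|\|\hat X_n\|$. By (S6), $\tilde X_n=B^\dagger(Z_n-Z_{n-1})-\tilde C_{n-1}$. Therefore $T_n=\hat X_n-\beta B^\dagger Z_n$ obeys

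$$T_n=(1-\beta)T_{n-1}-\beta\big(\beta B^\dagger Z_{n-1}+\tilde C_{n-1}\big).$$

This recursion contains neither gradients nor fresh noise.

Put $z=\beta\|B^\dagger Z\|$. Then $\|\tilde C\|\le|\tau|(\|T\|+z)$, so $\|T_n\|\le(1-\theta\beta)\|T\|+2\beta z$. By convexity of the square,

$$\|T_n\|^2\le(1-\theta\beta)\|T\|^2+\frac{4\beta}\theta z^2,\qquad \tfrac32\|\tilde C\|^2\le3\|T\|^2+3z^2.\tag{S13}$$

For $\lambda\le\lambda_2$ we have $qb^2=db\ge q_2p^2$. Hence

$$q_2z^2\le\frac{\beta^2}{p^2}\|Z\|_Q^2\le\frac{\theta^2}{100}\|Z\|_Q^2 .$$

Add $\frac{4q_2}{\theta\beta}\|T\|^2$ to the function $\mathcal V$ of Appendix B, with $\epsilon=1$. By (S13), the increment of this term and the protection term in (S8) total at most

$$-q_2\|T\|^2+(3+16\theta^{-2})q_2z^2\le-q_2\|T\|^2+0.19\|Z\|_Q^2 .$$

So the enlarged function satisfies (S5) with $\Theta=0.06\|Z\|_Q^2+q_2\|T\|^2$. Since $\theta\beta/4\le p/40\le0.06\cdot\frac{4p}5$, Lemma 1 applies with the stated $\rho$. ∎

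## E. Proof of Theorem 5

### E.1 Reduction to a Characteristic Equation

Suppose that $m$ is differentiable at $w^*$, and put $\mathsf T=\tau m'(w^*)$. For an eigenvalue $\lambda<1$ of $A$, let $b=1-\lambda$ and

$$\chi(z)=\begin{cases}zI-\lambda(I-\alpha H)+b\mathsf T&\text{for DSG-RMS},\\ (z^2-2\lambda z+\lambda)I+\lambda(z-1)\alpha H+b\mathsf T&\text{for EDSG-RMS}.\end{cases}$$

**Lemma 3.** If $\det\chi(z_0)=0$ for some $|z_0|>1$ and $0\prec H\prec\delta I$, then the algorithm is unstable.

*Proof.* Let $v$ be a unit eigenvector of $A$ for $\lambda$. Take $H_k=H+\varsigma v_kI$ with small $\varsigma>0$, and put $\mathsf G=I-\alpha\,\mathrm{blkdiag}\{H_k\}$.

For fixed $n$ and fixed random matrices, $X_n$ is differentiable in $X_0$ at zero and vanishes there. Let $\mathsf X_n$ be the expectation of its derivative in the direction $\mathsf X_0=v\otimes x$. By Fatou's lemma and Jensen's inequality, (12) follows if the network average of $\mathsf X_n$ is unbounded for some $x$.

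By independence, DSG-RMS gives $\mathsf X_n=(A\mathsf G-B\otimes\mathsf T)\mathsf X_{n-1}$. EDSG-RMS gives $\mathsf X_1=A\mathsf G\mathsf X_0$ and

$$\mathsf X_n=A(I+\mathsf G)\mathsf X_{n-1}-(A\mathsf G+B\otimes\mathsf T)\mathsf X_{n-2}.$$

Put $y_n=\sum_kv_k\mathsf X_{n,k}$. Then $\sum_nt^ny_n=\mathsf F_\varsigma(t)x$ for a rational matrix function $\mathsf F_\varsigma$. At $\varsigma=0$, this function is $(t\chi(1/t))^{-1}$ or $(1-\lambda t)(t^2\chi(1/t))^{-1}$, respectively. In both cases it has a pole at $t_0=1/z_0$.

Choose a small circle around $t_0$, inside the unit disk, that meets and encloses no other singular point of the unperturbed system. Then $\oint(t-t_0)^j\mathsf F_0(t)\,dt\ne0$ for some $j\ge0$. On this circle, $\mathsf F_\varsigma\to\mathsf F_0$ uniformly. Thus, for small $\varsigma>0$, $\mathsf F_\varsigma$ also has a pole in the unit disk, and $y_n$ is unbounded for some $x$.

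The network average satisfies $\bar{\mathsf x}_n=(I-\alpha H)\bar{\mathsf x}_{n-1}-\alpha\varsigma y_{n-1}/K$. It is therefore unbounded too. ∎

### E.2 Proof of Theorem 5

For the norm map and a unit vector $w^*=u$, we have $\mathsf T=\tau eu^{\mathsf T}$.

**(a)** For DSG-RMS, take $\lambda=\lambda_K$. The hypothesis gives $|\lambda|+b|\tau|>1$. For one of the choices $u=\pm e$, the root $\lambda-b\tau u^{\mathsf T}e$ at $H=0$ has this modulus. It stays outside the unit disk for $H=hI$ with small $h>0$.

For EDSG-RMS, take $u=-\mathrm{sign}(\tau)e$ and $H=\frac\delta2I$. Along $e$, $\chi$ is a monic quadratic with value $b(1-|\tau|)<0$ at $z=1$. It therefore has a root greater than one.

**(b)** Take $\lambda=\lambda_2$, and let $z_1$ be a point of the unit circle with real part $(1+\lambda)/2$. Then

$$z_1^2-2\lambda z_1+\lambda=p(z_1-1),\qquad |z_1-1|=\sqrt p .$$

Hence some nearby $z_0$ with $|z_0|>1$ makes $\omega=-(z_0^2-2\lambda z_0+\lambda)/p$ satisfy $|\omega|<|\tau|$. Let $m$ multiply the first two coordinates, viewed as a complex number, by $\omega/\tau$, and let it vanish on the others. Then $\omega$ is an eigenvalue of $\mathsf T$, so $\det\chi(z_0)=0$ at $H=0$. Again a root stays outside the unit disk for $H=hI$ with small $h>0$.

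**(c)** Take $\lambda=\lambda_2$ and a unit vector $u\perp e$. The hypothesis gives $\lambda\ge0.99$. Put $a=72p^{3/2}/|\tau|\le2p$, and define $H$ by

$$\lambda\alpha H=aI-\mathrm{sign}(\tau)\,\frac a2\,(eu^{\mathsf T}+ue^{\mathsf T}).$$

Then $H\succ0$, and its largest eigenvalue is $3a/(2\lambda\alpha)\le108\delta/(110\lambda)<\delta$.

Let $s=z-1$, $k=2p+a\le4p$ and $\vartheta=a|\tau|/(4k)$. Then $4.5\sqrt p\le\vartheta\le1/4$. On the invariant plane spanned by $e$ and $u$, the determinant of $\chi$ is

$$(s^2+ks+p)^2-\frac{a^2}4s^2+\frac{ap|\tau|}2s=s^4+a_1s^3+a_2s^2+a_3s+a_4,$$

where

$$a_1=2k,\qquad a_2=2p+k^2-a^2/4,\qquad a_3=2kp(1+\vartheta),\qquad a_4=p^2 .$$

Suppose that all roots satisfy $\mathrm{Re}\,s\le0$. The quartic then factors as $(s^2+b_1s+c_1)(s^2+b_2s+c_2)$ with nonnegative coefficients. This gives the Routh–Hurwitz inequality

$$a_1a_2a_3-a_3^2-a_1^2a_4=b_1b_2\big((c_1-c_2)^2+a_1a_3\big)\ge0 .$$

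Dividing by $a_1a_3$ yields

$$k^2-\frac{a^2}4\ge\frac{p\vartheta^2}{1+\vartheta}\ge16.2\,p^2,$$

which contradicts $k\le4p$. So some root has $\mathrm{Re}\,s>0$, and hence $|z|>1$.

In all three cases, Lemma 3 proves instability. ∎
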